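# Sharp continuity of tree-edit distances for dendrograms and merge trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing point clouds through their dendrograms is meaningful only if small errors in the data produce small distances between the trees. For single linkage and clouds of $n\ge m$ points, Cavinato et al. bounded the edit distance between dendrograms by $4(n+m)$ times the Gromov–Hausdorff distance. In this work we prove that the best constant is exactly $2(n+2m-4)$ for all $n\ge m\ge2$, and that in dimension $p$ it has order $m^{1/p}n^{1-1/p}$. For merge trees with $n$ and $m$ leaves, the best constant with respect to the interleaving distance is exactly $2n+2m-3$, less than half of the known constant for binary trees. We then extend continuity to the pruned edit distance. We characterize the pruning measures that make it Lipschitz, and we determine its modulus of continuity for Beta-type measures. The dependence on the number of points disappears precisely when the first Beta parameter is at least the dimension.

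## 1. Introduction

A dendrogram records how the points of a cloud aggregate across scales. Once its labels are dropped, it allows the comparison of clouds of different sizes. Cavinato et al. [1] used this idea in oncology: each patient is a cloud of lesions, and patients are grouped through a distance between the associated trees. Such a procedure needs a bound on the effect of measurement error.

Carlsson and Mémoli [2] proved that single linkage is stable in the Gromov–Hausdorff distance $d_{GH}$. Morozov et al. [3] proved the analogous result for merge trees in the interleaving distance $d_I$. Both distances record only the largest discrepancy. The edit distance $d_E$ of Pegoraro [4] adds all discrepancies, so its continuity constant depends on the size of the trees. Pegoraro and Secchi [5] and Pegoraro [4] showed that a perturbation of size $\eta$ costs at most $2\eta$ for each edge of either tree. Wetzels and Garth [6] gave related bounds. Building on [5], Cavinato et al. stated that single linkage dendrograms satisfy
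$$d_E(T_C,T_{C'})\le 4(n+m)\,d_{GH}(C,C'),\qquad n=|C|,\ m=|C'|. \tag{1}$$
To lessen the influence of cardinality, they also introduced a pruned edit distance $d_P^\mu$. They proved that it is a metric, but gave no continuity estimate for it.

In this work we replace (1) by optimal inequalities and extend it to $d_P^\mu$. The gain comes from reducing the two trees to the same number of leaves without increasing their discrepancy, and then deforming one into the other. Each surviving vertex is thus paid for only once.

## 2. Results

A *cloud* is a nonempty finite metric space. Throughout, $T_C$ is the single linkage dendrogram of $C$, rooted at its last merge as in [1], and $d_H$ is the Hausdorff distance. Definitions are collected in the Methods and proofs in the Appendix.

### 2.1 Single linkage dendrograms

**Proposition 1.** *If $|C|=n\ge|C'|=m\ge2$, then*
$$d_E(T_C,T_{C'})\le 2(n+2m-4)\,d_{GH}(C,C').$$
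*For $n>m=1$ the constant is $2n$. For every such $n$ and $m$, equality holds for some clouds at positive distance. For $n=m$ it holds for subsets of the line with $d_H=d_{GH}$.*

In finite dimension the order of growth improves as well.

**Proposition 2.** *Let $V$ be a normed space of dimension $p$, let $n\ge m\ge 1$ with $n\ge2$, and put $M=m^{1/p}n^{1-1/p}$. If $C\subset V$ has $n$ points and $C'$ has $m$ points, then*
$$d_E(T_C,T_{C'})\le 12M\,d_{GH}(C,C').$$
*Conversely, there are $C,C'\subset V$ of these sizes with $d_E(T_C,T_{C'})\ge\frac14M\,d_H(C,C')>0$.*

### 2.2 Merge trees

**Proposition 3.** *If the merge trees $T$ and $T'$ have $n$ and $m$ leaves, then*
$$d_E(T,T')\le(2n+2m-3)\,d_I(T,T').$$
*For every $n,m\ge1$, equality holds for some trees at positive distance.*

The interleaving distance between the merge trees of two functions is at most their uniform distance [3]. This gives the following.

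**Corollary 1.** *If two continuous functions $\varphi,\varphi'$ on the same space have finite merge trees with $n$ and $m$ leaves, then $d_E(T_\varphi,T_{\varphi'})\le(2n+2m-3)\|\varphi-\varphi'\|_\infty$.*

### 2.3 Pruned edit distance

Let $\mu$ be a probability measure on $[0,\infty)$ and put $F(h)=\mu([0,h))$. We call $\mu$ *regular* if its restriction to $(0,\infty)$ has a density $\rho$. In that case we set
$$g(h)=3F(h)+h\rho(h),\qquad g_*(h)=2F(h)+2h\rho(h).$$
Let $L$ and $L_*$ be their essential suprema on $(0,\infty)$. Note that $L\ge3$ and $L_*\le2L$.

**Proposition 4.** *Suppose that $\mu$ is regular and $h\rho(h)$ is essentially bounded. If $|C|=n\ge|C'|=m\ge2$, then*
$$d_P^\mu(T_C,T_{C'})\le 2\,[\,n-m+(m-2)L+L_*\,]\,d_{GH}(C,C').$$
*For $n=m\ge3$, no constant smaller than $2(m-2)L$ is valid. For every other $\mu$ there is no Lipschitz bound, even for two-point clouds.*

The weights used in [1] are Beta distributions. More generally, suppose that $\mu$ has a density $\rho$ and that, for some $a,c_1,c_2>0$,
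$$\rho(h)\le c_2h^{a-1}\quad(h>0),\qquad \rho(h)\ge c_1h^{a-1}\quad(0<h\le1/4). \tag{2}$$
This covers $\mathrm{Beta}(a,b)$ with $b\ge1$. Let $\omega(n,\delta)$ be the supremum of $d_P^\mu(T_C,T_{C'})$ over clouds in the Euclidean cube $[0,1]^p$ with at most $n$ points each and $d_{GH}(C,C')\le\delta$.

**Proposition 5.** *Assume (2). For $n\ge2$ and $0<\delta\le1$,*
$$\omega(n,\delta)\asymp\begin{cases}\delta, & a\ge p,\\ \min\{\delta\,n^{1-a/p},\ \delta^{\,a+1-p}\}, & p-1\le a\le p,\\ n^{1-a/p}\min\{\delta,\ n^{-1/p}\}, & a\le p-1.\end{cases}$$
*The implied constants depend only on $p,a,c_1,c_2$. The same holds with $d_H$ in place of $d_{GH}$.*

Letting $n\to\infty$ gives the next statement.

**Corollary 2.** *Assume (2). On the family of all clouds in $[0,1]^p$, the map $C\mapsto T_C$ from $d_{GH}$ to $d_P^\mu$ is:*

- *Lipschitz if $a\ge p$;*
- *Hölder with optimal exponent $a+1-p$ if $p-1<a<p$;*
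- *bounded but not uniformly continuous if $a=p-1$;*
- *unbounded if $a<p-1$.*

### 2.4 Comparison with state-of-the-art bounds

| Setting | Earlier constant | This work |
|---|---|---|
| $d_E$ against $d_{GH}$ | $4(n+m)$ [1] | $2(n+2m-4)$, exact |
| The same in dimension $p$ | $4(n+m)$ [1] | $12\,m^{1/p}n^{1-1/p}$, optimal order |
| $d_E$ against $d_I$ | $2(\#E_T+\#E_{T'})$ [4, 5] | $2n+2m-3$, exact |
| $d_P^\mu$ against $d_{GH}$ | none known to us | Propositions 4 and 5 |

Here $\#E_T$ is the number of edges of $T$. It is at least the number of leaves, so Proposition 3 improves the earlier constant for every pair of trees. For binary trees the earlier constant is $4n+4m-4$.

Several ingredients have precedents. Interpolating the matrices of labelled merge trees is due to Gasparovic et al. [7]. Lemma 3 is a version, for leaves, of Pegoraro's description of interleavings by couplings [8], and we prove the form we need directly. Pineda Montoya et al. [9] recently found sharp bounds on the number of leaves along interleaving geodesics, a related question that does not involve $d_E$.

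Size-independent stability for weights that vanish fast enough is known for linear representations of persistence diagrams [10, 11]. The corresponding threshold for powers of spanning tree edges appears in [12]. The growing-ball argument of Lemma 6 follows an idea of Flammini et al. [13]. The coordinates in Lemma 4 are those of the weighted Robinson–Foulds distance [14].

## 3. Discussion

Proposition 1 assigns a price to each point. A point that must be discarded costs at most $2d_{GH}$. Each further matched pair costs at most $6d_{GH}$, because it brings a branching vertex with three incident edges. Combs whose vertices move alternately up and down pay both prices in full.

Pruning lowers the price of moving a vertex at small height. It also adds the term $h\rho(h)$, which accounts for leaves that appear when a vertex crosses the threshold. Consequently, pruning at one fixed positive threshold is not Lipschitz, while averaging over Beta-distributed thresholds is. For the parameters $p=12$ and $a=2.5$ of [1], the Lipschitz constant on the cube still grows like $n^{19/24}$. It becomes bounded when $a\ge12$.

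Like (1), these results concern single linkage. They also treat $\mu$ as fixed in advance. They make no claim about the average linkage and the data-dependent tuning used in the clinical analysis of [1].

## 4. Methods

### 4.1 M1: Tree-based representation

For a cloud $(C,d)$, let $u(x,x')$ be the minimum, over chains of points from $x$ to $x'$, of the longest step. This is an ultrametric and $u\le d$. The *clusters at level $r$* are the classes of the relation $u\le r$. The dendrogram $T_C=T_u$ has its leaves at height $0$, and the least common ancestor $x\vee x'$ has height $u(x,x')$. The weight of an edge is the difference between the heights of its endpoints.

The *merge heights* $h_1\ge\dots\ge h_{n-1}$ list the heights of the internal vertices, where a vertex with $j$ children is counted $j-1$ times. We put $h_1=0$ if $n=1$. The total length of the dendrogram is $\|T_C\|=h_1+\sum_ih_i$.

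A *merge tree* is a finite rooted tree with a height function $f$ that increases strictly towards the root, together with an infinite ray above the root. Its leaves may have any heights. We regard trees as unions of segments and write $z\le z'$ when $z'$ is an ancestor of $z$, possibly equal to it. The ancestors of a point are totally ordered by height.

### 4.2 M2: Distances between trees

The edits of a weighted rooted tree are the following [4].

- *Shrinking* replaces a weight by another positive weight, at a cost equal to the absolute difference.
- *Deletion* contracts an edge, at a cost equal to its weight. *Insertion* is its inverse.
- *Ghosting* suppresses a non-root vertex with one child, adding the two adjacent weights, at no cost. *Splitting* is its inverse.

The distance $d_E$ is the infimum of the costs of finite edit paths. For merge trees, both rays are first cut at a common height above all vertices, and the choice of this height is immaterial [4]. We call the resulting top edge the *stem*.

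We allow zero weights, with the understanding that such edges are contracted. Two nonnegative weightings of one tree are then at edit distance at most their $\ell^1$ distance. Thus moving vertices costs at most the sum of their displacements, each multiplied by the degree of the vertex. Moreover,
$$\big|\,\|T\|-\|T'\|\,\big|\le d_E(T,T'). \tag{3}$$

On a dendrogram, the pruning operator $P_\varepsilon$ of [1] keeps one leaf from each cluster at level $\varepsilon$ and returns the dendrogram spanned by these leaves. This is a single vertex when $\varepsilon\ge h_1$. The pruned edit distance is
$$d_P^\mu(T,T')=\int d_E(P_\varepsilon T,P_\varepsilon T')\,d\mu(\varepsilon).$$
It inherits the triangle inequality from $d_E$. If $\mu$ is the point mass at $0$, then $d_P^\mu=d_E$, $L=3$ and $L_*=2$. With $\psi(h)=hF(h)\le h$, we have
$$\int\|P_\varepsilon T\|\,d\mu(\varepsilon)=\psi(h_1)+\sum_i\psi(h_i). \tag{4}$$

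In a merge tree, let $\hat z$ denote the ancestor of $z$ at height $f(z)+2\eta$. An *$\eta$-interleaving* is a pair of continuous order-preserving maps $\alpha:T\to T'$ and $\beta:T'\to T$ that raise heights by $\eta$ and satisfy $\beta\alpha(z)=\hat z$ and $\alpha\beta(z)=\hat z$. The distance $d_I$ is the infimum of such $\eta$ [3].

### 4.3 M3: Correspondences between clouds

A *correspondence* is a set $R\subset C\times C'$ that projects onto both factors. Its *distortion* is the maximum of $|d(x,x')-d'(y,y')|$ over $(x,y),(x',y')\in R$. The least distortion of a correspondence equals $2d_{GH}(C,C')$ [15, Theorem 7.3.25].

If $R$ has distortion at most $\eta$, transporting chains through $R$ gives, as in [2],
$$|u(x,x')-u'(y,y')|\le\eta\qquad\text{for }(x,y),(x',y')\in R. \tag{5}$$
Our upper bounds select a partial bijection inside $R$, delete the remaining leaves, and interpolate.

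---

# APPENDIX

## A. Restriction and interpolation of dendrograms

**Lemma 1.** *Let $u$ be an ultrametric on $C$, and let $X\subset C$ be such that every point of $C$ is within $u$-distance $r$ of $X$. The merge heights of $u|_X$ are obtained from those of $u$ by removing $|C|-|X|$ values $e_j\le r$. If $h_1^X$ is the root height of $T_{u|X}$, then*
$$d_P^\mu(T_u,T_{u|X})=\sum_j\psi(e_j)+\big(\psi(h_1)-\psi(h_1^X)\big).$$
*The last term vanishes unless $h_1$ is one of the $e_j$. In particular, it vanishes if $h_1>r$.*

*Proof.* The tree $T_{u|X}$ is the subtree spanned by $X$, so a vertex can only lose children. If a vertex has height greater than $r$, the leaves below each of its children form a union of clusters at level $r$. They therefore include a point of $X$, and no child is lost. This proves the claim about merge heights.

For each $\varepsilon$, the tree $P_\varepsilon T_{u|X}$ is spanned inside $P_\varepsilon T_u$ by the clusters that meet $X$. It is reached by deletions and ghostings alone, at a cost equal to the difference of total lengths. This cost is optimal by (3). Now apply (4). ∎

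Let $G(r)$ and $G_*(r)$ be the essential suprema of $g$ and $g_*$ on $(0,r]$.

**Lemma 2.** *Let $\mu$ be regular. Let $u,u'$ be ultrametrics on the same $k\ge2$ points with $|u-u'|\le\eta$, and let $h_i$ be the merge heights of $u$. Then*
$$d_P^\mu(T_u,T_{u'})\le\eta\Big[G_*(h_1+\eta)+\sum_{i=2}^{k-1}G(h_i+\eta)\Big].$$
*In particular, $d_E(T_u,T_{u'})\le(3k-4)\eta$.*

*Proof.* For $t\in[0,1]$, let $S_t$ be the single linkage dendrogram of the dissimilarity $D_t=(1-t)u+tu'$. Then $S_0=T_u$ and $S_1=T_{u'}$. The entries of $D_t$ are affine in $t$. We can thus divide $[0,1]$ into finitely many closed pieces, on each of which one linear order of the pairs sorts the entries throughout.

Fix a piece $[s,s']$. Process the pairs in this order, merging the clusters of the two points whenever they differ. This gives a fixed binary tree. Number its internal vertices $v_1,\dots,v_{k-1}$ in reverse order of creation. Their heights $h_1(t)\ge\dots\ge h_{k-1}(t)$ are fixed entries of $D_t$, and contracting the zero edges gives $S_t$.

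Hence $h_i(t)$ is the $i$-th merge height of $S_t$. It is continuous on $[0,1]$, and affine on each piece with slope at most $\eta$ in absolute value. Put
$$I_i=\big[\min\{h_i(s),h_i(s')\},\ \max\{h_i(s),h_i(s')\}\big).$$
Then $|I_i|\le\eta(s'-s)$ and $I_i\subset(0,h_i+\eta]$.

Fix $\varepsilon$. The tree $P_\varepsilon S_t$ consists of the vertices $v_i$ with $h_i(t)>\varepsilon$, where each missing child is replaced by a leaf at height $0$. As $t$ runs through the piece, two kinds of change occur.

1. While $v_i$ is present, it travels a total distance $|I_i\cap(\varepsilon,\infty)|$. The cost per unit distance is at most its degree, which is $2$ for $i=1$ and $3$ otherwise.
2. The vertex $v_i$ appears or disappears at most once, only if $\varepsilon\in I_i$, and at a time when $h_i(t)=\varepsilon$. Perform simultaneous removals in decreasing order of index, and simultaneous insertions in increasing order. At its edit, $v_i$ then has two leaf children of weight $\varepsilon$. The edit costs $\varepsilon$ for $i\ge2$, since one leaf is deleted and $v_i$ is ghosted, or conversely. For the root it costs $2\varepsilon$.

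For an interval $I\subset(0,\infty)$, Fubini's theorem and regularity give
$$\int|I\cap(\varepsilon,\infty)|\,d\mu(\varepsilon)=\int_IF(h)\,dh,\qquad\int_I\varepsilon\,d\mu(\varepsilon)=\int_Ih\rho(h)\,dh.$$
Therefore $d_P^\mu(S_s,S_{s'})\le\int_{I_1}g_*+\sum_{i\ge2}\int_{I_i}g$. Summing over the pieces proves the lemma. ∎

## B. Continuity propositions for clouds

We prove the upper bound in Proposition 4. For the point mass at $0$ it is the upper bound in Proposition 1, because $n-m+3(m-2)+2=n+2m-4$.

Put $\eta=2d_{GH}(C,C')$. Among the correspondences of distortion at most $\eta$, choose $R$ minimal under inclusion. As a bipartite graph, $R$ is a disjoint union of stars, since an edge whose endpoints both have degree at least two could be removed.

Choose one pair $(x_i,y_i)$ from each of the $k\le m$ stars, and let $X=\{x_i\}$ and $Y=\{y_i\}$. Every $x\in C$ is related to some $y_i$, so $d(x,x_i)\le\eta$. The same holds in $C'$. Lemma 1 therefore applies to both $X$ and $Y$ with $r=\eta$. By (5), Lemma 2 applies to $u|_X$ and $u'|_Y$ when $k\ge2$.

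*Case 1: $h_1>\eta$ and $h_1'>\eta$.* Both roots survive the restriction, so $k\ge2$. Lemmas 1 and 2 give
$$d_P^\mu(T_C,T_{C'})\le\big[(n-k)+(m-k)+(k-2)L+L_*\big]\eta.$$
Since $L\ge3$, the right side increases with $k$. At $k=m$ it is the claimed bound.

*Case 2: $\min\{h_1,h_1'\}\le\eta$.* By (5), $|h_1-h_1'|\le\eta$. In one tree all merge heights are at most $\eta$. In the other they are at most $2\eta$, and by Lemma 1 at most $k-1\le m-1$ of them exceed $\eta$. Thus
$$\sum_{i\ge2}h_i+\sum_{j\ge2}h_j'\le\big[(n-2)+(m-2)+(m-2)\big]\eta=\big[n-m+3(m-2)\big]\eta.$$
By Lemma 1, this sum bounds the cost of restricting each tree to two leaves that meet at its root. By Lemma 2, the two resulting trees are within $L_*\eta$ of each other. Since $L\ge3$, the claimed bound follows.

If $n>m=1$, then $d_E=\|T_C\|\le n\operatorname{diam}C=2n\,d_{GH}$. Equality holds when all distances in $C$ are equal.

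*Necessity of the condition on $\mu$.* Suppose that $d_P^\mu\le K\,d_{GH}$ for two-point clouds. Apply (3) and (4) to clouds of diameters $0<h<h'$, for which $d_{GH}=(h'-h)/2$. We obtain
$$2h\,\mu([h,h'))\le2\big(\psi(h')-\psi(h)\big)\le K(h'-h)/2.$$
Hence $\mu$ is regular and $h\rho(h)\le K/4$ almost everywhere. ∎

## C. Proof of the bound for merge trees

Fix an $\eta$-interleaving $(\alpha,\beta)$, and write $f$ for the height in both trees. Order the leaves of each tree by height, breaking ties arbitrarily, and call earlier leaves *older*. Let $\ell(z)$ be the oldest leaf below $z$. Call a leaf $x$ *persistent* if $\ell(\hat x)=x$. The oldest leaf of each tree is persistent. We use two facts.

- **(F1)** If $x$ is persistent and $z\le\hat x$, then $f(z)\ge f(x)$.
- **(F2)** If $x,x'$ are persistent and some point lies below both $\hat x$ and $\hat x'$, then $x=x'$.

The first is immediate. For the second, we may assume $\hat x\le\hat x'$. Then $f(x)\le f(x')$, while (F1) gives $f(x)\ge f(x')$. Hence $\hat x=\hat x'$, and so $x=x'$.

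**Lemma 3.** *There is a partial bijection $\{(x_i,y_i)\}_{i=1}^k$ between the leaves of $T$ and $T'$ that covers all persistent leaves and satisfies*
$$|f(x_i\vee x_j)-f(y_i\vee y_j)|\le\eta\qquad\text{for all }i,j,\text{ including }i=j.$$

*Proof.* Call a pair of leaves $(x,y)$ *close* if $\alpha(x)\le\hat y$ and $\beta(y)\le\hat x$. A close pair satisfies $|f(x)-f(y)|\le\eta$.

If $x$ is persistent and $y=\ell(\alpha(x))$, then $(x,y)$ is close. Indeed, $\beta(y)\le\beta\alpha(x)=\hat x$, so (F1) gives $f(y)+\eta\ge f(x)$. The ancestor $\alpha(x)$ of $y$ is therefore no higher than $\hat y$. The symmetric statement also holds.

Select the following close pairs.

- *Type 0:* all close pairs of two persistent leaves.
- *Type 1:* $(x,\ell(\alpha(x)))$, for each persistent $x\in T$ that is in no pair of type 0.
- *Type 2:* $(\ell(\beta(y)),y)$, for each persistent $y\in T'$ that is in no pair of type 0.

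These pairs cover all persistent leaves. The second leaf of a pair of type 1 is not persistent, since otherwise the pair would have type 0. Likewise, the first leaf of a pair of type 2 is not persistent.

A leaf $y\in T'$ in a pair of type 2 thus lies in no other selected pair. If $(x,y)$ and $(x',y)$ have types 0 or 1, then $x$ and $x'$ are persistent and $\beta(y)$ lies below both $\hat x$ and $\hat x'$. So $x=x'$ by (F2). By symmetry, the selection is a partial bijection.

Take distinct selected pairs $(x,y)$ and $(x',y')$, and put $z=\alpha(x\vee x')$. We claim that $y\le z$. If $(x,y)$ has type 1, then $y\le\alpha(x)\le z$. Otherwise $y$ is persistent. Both $z$ and $\hat y$ are ancestors of $\alpha(x)$, so it suffices to exclude $z<\hat y$.

Suppose that $z<\hat y$. Then $\alpha(x')\le\hat y$. Since also $\alpha(x')\le\hat y'$, (F2) shows that $y'$ is not persistent. Hence $(x',y')$ has type 1, so $x'$ is persistent and lies in no pair of type 0. By (F1), $f(y)\le f(x')+\eta$. Consequently
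$$f(x\vee x')=f(z)-\eta<f(y)+\eta\le f(x')+2\eta,$$
and therefore $x\le\hat x'$.

By (F2), $x$ is not persistent. So $(x,y)$ has type 2, and $x\le\beta(y)$. Now $\beta(y)$ and $\hat x'$ are both ancestors of $x$, and $f(\beta(y))=f(y)+\eta\le f(\hat x')$. Thus $\beta(y)\le\hat x'$. Together with $\alpha(x')\le\hat y$, this makes $(x',y)$ a pair of type 0, a contradiction.

The claim applies equally to $y'$, so $f(y\vee y')\le f(z)=f(x\vee x')+\eta$. Exchanging the two trees gives the reverse inequality. ∎

*Proof of the upper bound in Proposition 3.* In each tree, delete the unmatched leaves from youngest to oldest, ghosting after each deletion. An unmatched leaf $x$ is not persistent, so the older leaf $\ell(\hat x)$ is still present when $x$ is deleted. The edge of $x$ therefore has weight at most $2\eta$. This stage costs at most $2(n+m-2k)\eta$.

Next let
$$D_t(i,j)=(1-t)f(x_i\vee x_j)+t\,f(y_i\vee y_j).$$
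Build binary trees from the off-diagonal entries as in Lemma 2. Place leaf $i$ at height $D_t(i,i)$, and add a stem that ends at a fixed large height. All weights are nonnegative, because $D_t(i,j)\ge\max\{D_t(i,i),D_t(j,j)\}$. At $t=0$ and $t=1$ we recover the two reduced trees.

On each piece, $k$ vertices of degree one and $k-1$ vertices of degree three move with speed at most $\eta$. This stage costs at most $(4k-3)\eta$. The total is $(2n+2m-3)\eta$, and we let $\eta$ decrease to $d_I(T,T')$. ∎

## D. Extremal examples

Let $b=(b_i)_{i\in J}$ be a finite list of marked points in a weighted tree. For $A\subseteq J$, including $A=\emptyset$, let $w_b(A)$ be the length of the set of points $z$ with $\{i:b_i\le z\}=A$.

**Lemma 4.** *Suppose that an edit path of cost $c$ leads from $T'$ to $T$. For every list $b'$ in $T'$ there is a list $b$ in $T$ with*
$$\sum_{A\subseteq J}|w_b(A)-w_{b'}(A)|\le c.$$
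*Distances between marks, and from a mark to the root, change by at most $c$.*

*Proof.* Ghosting and splitting do not change the underlying metric tree. Any other edit collapses a subsegment of an edge to a point, or reverses such a collapse. The length of the subsegment is the cost of the edit.

Push the marks forward under a collapse, and lift them arbitrarily under its reversal. For $z$ outside the subsegment, the set of marks below $z$ is unchanged. So the vector $w$ changes in $\ell^1$ by at most the cost of the edit.

Finally, the distance between marks $i$ and $j$ is the sum of $w(A)$ over the sets $A$ that contain exactly one of them. The distance from mark $i$ to the root is the sum over the sets that contain $i$. ∎

Fix $n\ge m\ge2$ and heights $0<H_1<\dots<H_{m-1}$. Let $T'$ be the comb with leaves $y_0,\dots,y_{m-1}$ at height $0$, in which $y_i\vee y_j$ has height $H_{\max(i,j)}$ for $i\ne j$. Take a copy with leaves $x_i$, and move its vertex at height $H_i$ to $H_i+(-1)^{i+1}\eta$. Complete this copy to a tree $T$ in one of two ways.

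- **(D) Dendrograms.** Keep the leaves at height $0$. Attach $n-m$ extra leaves of height $0$ to the edge of $x_0$, at height $\eta$.
- **(M) Merge trees.** Give both trees a stem. Move each $x_i$ by $\eta$ in the direction opposite to its father, so that $f(x_0)=-\eta$. Attach $n-m$ extra leaves of height $-\eta$ to the edge of $x_0$, at height $\eta$.

Let $\Delta$ be the sum of the absolute changes in the edge weights of the comb, plus the total length $E$ of the extra edges. The comb has $m$ leaf edges and $m-2$ edges between internal vertices. Hence
$$\begin{aligned}\text{(D):}\quad\Delta&=m\eta+2(m-2)\eta+(n-m)\eta=(n+2m-4)\eta,\\ \text{(M):}\quad\Delta&=2m\eta+2(m-2)\eta+\eta+2(n-m)\eta=(2n+2m-3)\eta.\end{aligned}$$

**Lemma 5.** *For all sufficiently small $\eta>0$ we have $d_E(T,T')\ge\Delta$. In case (D) this also holds with the signs $(-1)^{i+1}$ reversed.*

*Proof.* Suppose that some edit path has cost $c<\Delta=O(\eta)$. Apply Lemma 4 with $b_i'=y_i$. Depths change by at most $c$, so each $b_i$ has height $O(\eta)$. It therefore lies within $O(\eta)$ of a leaf $x_{\pi(i)}$.

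For $i\ne j$, the distance between $b_i$ and $b_j$ is $2H_{\max(i,j)}+O(\eta)$. For small $\eta$, this forces $\pi$ to be a permutation with $\max(\pi(i),\pi(j))=\max(i,j)$. Thus $\pi$ is the identity or exchanges $0$ and $1$. That exchange is a symmetry of $T'$, so we may assume that $\pi$ is the identity.

For $|A|\ge2$, the nonzero values of $w_b(A)$ and $w_{b'}(A)$ are then the weights of corresponding non-leaf edges of the two combs. Let $\lambda_i$ and $\lambda_i'$ be the weights of their $i$-th leaf edges. Let $s_i\ge0$ be the height of $b_i$ minus that of $x_i$. The extra leaves have the same height as $x_0$, so
$$w_b(\{i\})=\lambda_i-s_i,\qquad w_b(\emptyset)=E+\sum_is_i.$$
On the other side, $w_{b'}(\{i\})=\lambda_i'$ and $w_{b'}(\emptyset)=0$. Since $|\lambda_i-s_i-\lambda_i'|+s_i\ge|\lambda_i-\lambda_i'|$, Lemma 4 gives $c\ge\Delta$, a contradiction. The choice of signs played no role in this argument. ∎

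*Equality in Propositions 1 and 3.* Relate $x_i$ to $y_i$, and relate the extra leaves to $y_0$. The heights of related leaves differ by at most $\eta$, and so do the heights of their least common ancestors.

In case (D), the two trees are the dendrograms of their leaf ultrametrics, which satisfy $d_{GH}\le\eta/2$. Lemma 5 and the upper bound give equality in Proposition 1. For $n=m$, the same trees arise on the line from
$$y_i=H_1+\dots+H_i,\qquad x_i=y_i+(-1)^{i+1}\eta/2\qquad(0\le i<m).$$
These clouds have $d_H=\eta/2$.

In case (M), send a point $z$ above a leaf to the ancestor, at height $f(z)+\eta$, of any related leaf. The height bounds show that this is well defined in both directions, and that the two compositions are $z\mapsto\hat z$. Thus $d_I\le\eta$, and Lemma 5 gives equality in Proposition 3.

For $m=1$, compare a single leaf at height $0$ with $n$ leaves at height $-\eta$ whose rays meet at height $\eta$. Again $d_I\le\eta$. The total lengths differ by $(2n-1)\eta$, so (3) gives equality. ∎

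*The lower bound in Proposition 4.* Fix $\theta>0$ and use case (D) with $n=m$. Choose $H_1<\dots<H_{m-2}$ to be Lebesgue points of $\rho$ with $g(H_i)>L-\theta$, and choose any $H_{m-1}>H_{m-2}$. Let $J_i$ be the interval between $H_i$ and $H_i+(-1)^{i+1}\eta$, closed on the left and open on the right.

If $\varepsilon$ lies in no $J_i$, both pruned trees retain the same $j=\#\{i:H_i>\varepsilon\}$ internal vertices. For $j\ge1$ they form a pair of type (D) with $j+1$ leaves, possibly with reversed signs. By Lemma 5 their distance is at least $(3j-1)\eta$. In all cases it is at least $3\eta\,\#\{i\le m-2:H_i>\varepsilon\}$.

If $\varepsilon\in J_i$ with $i\le m-2$, exactly one of the trees retains its $i$-th vertex. By (3), their distance is at least $H_i-m\eta$.

As $\eta\to0$, every $\mu(J_i)$ tends to zero, and $\mu(J_i)=\rho(H_i)\eta+o(\eta)$ for $i\le m-2$. Integration gives
$$d_P^\mu(T,T')\ge\eta\sum_{i=1}^{m-2}\big(3F(H_i)+H_i\rho(H_i)\big)-o(\eta)\ge(m-2)(L-\theta)\eta-o(\eta).$$
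Since $d_{GH}\le\eta/2$ and $\theta$ is arbitrary, the claim follows. ∎

## E. Clouds in finite dimension

In a normed space of dimension $p$, let $B$ be the open ball of radius $1/2$ about the origin. Normalize volume so that $\operatorname{vol}B=1$.

**Lemma 6.** *For every cloud $C$ in this space and every $r>0$,*
$$\sum_i\min\{h_i,r\}^p\le\operatorname{vol}(C+rB).$$

*Proof.* Let $0\le s<t$ be such that no merge height lies in $(s,t)$. There are $N(s)=1+\#\{i:h_i>s\}$ clusters $A$ at level $s$. Their mutual distances are at least $t$, so the sets $A+tB$ are disjoint.

Put $v=\operatorname{vol}(A+sB)\ge s^p$. The Brunn–Minkowski inequality and the convexity of $x\mapsto x^p$ give
$$\operatorname{vol}(A+tB)-v\ge(v^{1/p}+t-s)^p-v\ge t^p-s^p.$$
Sum over the clusters, and then over consecutive intervals. This yields
$$\operatorname{vol}(C+rB)\ge\int_0^rN(s)\,d(s^p)=r^p+\sum_i\min\{h_i,r\}^p.\qquad∎$$

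### Proof of Proposition 2

*Upper bound.* Use $\eta$, $X$, $Y$ and $k$ from Appendix B. Every point of $C$ is within $\eta$ of $X$. So $C+\eta B\subset X+3\eta B$, which has volume at most $m(3\eta)^p$. The merge heights $e_j$ removed in passing from $C$ to $X$ are at most $\eta$. By Hölder's inequality and Lemma 6,
$$\sum_je_j\le n^{1-1/p}\Big(\sum_je_j^p\Big)^{1/p}\le3M\eta.$$

The heights removed from $C'$ contribute at most $(m-k)\eta$. The two root terms of Lemma 1 contribute at most $\eta$ each. Interpolation costs at most $3(k-1)\eta$, also when $k=1$. Since $k\le m\le M$, the total is at most $3M\eta+3m\eta\le6M\eta=12M\,d_{GH}$.

*Lower bound for $n\ge2m$.* Put $q=\lceil n/m\rceil\le2n/m$, fix $\delta>0$, and let $r=\delta q^{-1/p}$. By volume, fewer than $q$ open balls of radius $r$ cannot cover a ball of radius $\delta$. Such a ball therefore contains $q$ points at mutual distances at least $r$.

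Let $C'$ consist of $m$ points at mutual distances at least $3\delta$. Form $C$ by placing between $1$ and $q$ such points within $\delta$ of each point of $C'$, with $n$ points in total. Then $0<d_H(C,C')\le\delta$, and every leaf edge of $T_C$ has weight at least $r$.

Mark the leaves of $T_{C'}$, so that $w_{b'}(\emptyset)=0$. Any $m$ marks in $T_C$ leave at least $n-m$ leaf edges with no mark below their upper endpoint. Lemma 4 gives
$$d_E(T_C,T_{C'})\ge(n-m)r\ge\frac n2\cdot\frac12\Big(\frac mn\Big)^{1/p}\delta=\frac14M\delta.$$

*Lower bound for $n<2m$.* Here $m\ge2$. Take the two $m$-point clouds on a line from Appendix D, for which $d_E/d_H=2(3m-4)\ge2m>M$. Add $n-m$ points to one cloud, arbitrarily near its existing points. By Lemma 1 and Proposition 1, the ratio changes arbitrarily little. ∎

### Proof of Proposition 5

Put $\phi(h)=h^a\min\{h,\delta\}$ and
$$W=\max_{n^{-1/p}\le h\le1}h^{-p}\phi(h).$$
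The function $h^{-p}\phi(h)$ equals $h^{a+1-p}$ for $h\le\delta$ and $\delta h^{a-p}$ for $h\ge\delta$. Its maximum is attained at $1$, at $\max\{\delta,n^{-1/p}\}$ and at $n^{-1/p}$ in the three respective cases. So $W$ is the expression in the statement. Below, $\lesssim$ and $\gtrsim$ hide constants that depend only on $p,a,c_1,c_2$.

*Upper bound.* By (2), $\psi(h)\lesssim h^{a+1}$ and $G(h)+G_*(h)\lesssim h^a$. Put $\eta=2\delta$ and take a correspondence of distortion at most $\eta$.

Choose one point $x_i$ from each cluster of $C$ at level $2\eta$, and a point $y_i$ related to it. By (5), the $y_i$ are distinct, and every point of $C'$ is within $u'$-distance $3\eta$ of one of them. Lemma 1 thus restricts both trees to these points by removing only heights $e\le6\delta$. Including the root terms, each removed height contributes at most $2\psi(e)\lesssim\phi(e)$.

Each retained merge height $h$ of $C$ exceeds $2\eta$. Its contribution in Lemma 2 is therefore $\lesssim\eta(h+\eta)^a\lesssim\phi(h)$. If only one point is retained, no interpolation is needed. Altogether,
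$$d_P^\mu(T_C,T_{C'})\lesssim\sum_i\phi(h_i)+\sum_j\phi(h_j').$$

For $h\le n^{-1/p}$ we have $\phi(h)\le\phi(n^{-1/p})\le W/n$. For $n^{-1/p}\le h\le\sqrt p$ we have $\phi(h)\lesssim Wh^p$, where we use $W\ge\delta$ if $h\ge1$. Lemma 6 with $r=\sqrt p$ gives $\sum_ih_i^p\lesssim1$ for every cloud in the cube. Both sums are therefore $\lesssim W$.

*Lower bound.* Fix $h\in[n^{-1/p},1]$ and put
$$q=\max\{1,\lfloor1/(2h)\rfloor\},\qquad s=\frac1{4q},\qquad s'=s-\min\{\delta,s/2\}.$$
Then $2q^p\le n$ and $h/4\le s\le h$. Let $Q=\{0,1/q,\dots,(q-1)/q\}^p$. Let $C_s$ be the union of $Q$ and its translate by $s$ along the first axis, and define $C_{s'}$ likewise. Both clouds lie in the cube, and $d_{GH}\le d_H\le s-s'\le\delta$.

The merge heights of $C_s$ are:

- $s$, repeated $q^p$ times;
- $1/q-s$, repeated $(q-1)q^{p-1}$ times;
- $1/q$, repeated $q^{p-1}-1$ times.

The same list with $s'$ in place of $s$ describes $C_{s'}$.

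For $\varepsilon\in[s',s)$, pruning removes nothing from $T_{C_s}$, and it removes the $q^p$ heights $s'$ from $T_{C_{s'}}$. The pruned length of $T_{C_{s'}}$ is then a sum of at most $q^p$ terms, counting the root twice. Each exceeds its counterpart in $T_{C_s}$ by at most $s-s'$. By (3),
$$d_E(P_\varepsilon T_{C_s},P_\varepsilon T_{C_{s'}})\ge q^ps-q^p(s-s')\ge q^ps/2.$$
Since $[s',s)\subset[s/2,s]\subset(0,1/4]$, assumption (2) gives
$$d_P^\mu(T_{C_s},T_{C_{s'}})\ge\tfrac12q^ps\,\mu([s',s))\gtrsim h^{1-p}\,h^{a-1}\min\{h,\delta\}=h^{-p}\phi(h).$$
Maximizing over $h$ completes the proof, for both $d_{GH}$ and $d_H$. ∎

## References

1. L. Cavinato, M. Pegoraro, A. Ragni, M. Sollini, P. A. Erba and F. Ieva. Imaging-based representation and stratification of intra-tumor heterogeneity via tree-edit distance. *Scientific Reports* 12 (2022). arXiv:2208.04829.
2. G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research* 11 (2010), 1425–1470.
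3. D. Morozov, K. Beketayev and G. Weber. Interleaving distance between merge trees. *TopoInVis* (2013).
4. M. Pegoraro. A finitely stable edit distance for merge trees. *AIMS Mathematics* (2025). arXiv:2111.02738.
5. M. Pegoraro and P. Secchi. Functional data representation with merge trees. arXiv:2108.13147.
6. F. Wetzels and C. Garth. Categorizing merge tree edit distances by stability using minimal vertex perturbation. arXiv:2508.02352.
7. E. Gasparovic, E. Munch, S. Oudot, K. Turner, B. Wang and Y. Wang. Intrinsic interleaving distance for merge trees. *La Matematica* (2024). arXiv:1908.00063.
8. M. Pegoraro. A graph-matching formulation of the interleaving distance between merge trees. *AIMS Mathematics* (2025). arXiv:2111.15531.
9. S. Pineda Montoya, E. Gallego González, J. Porras Barrera and J. H. Rúa Muñoz. Sharp leaf bounds and intrinsic distances for merge trees. arXiv:2612.05838.
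10. G. Kusano, K. Fukumizu and Y. Hiraoka. Persistence weighted Gaussian kernel for topological data analysis. arXiv:1601.01741.
11. V. Divol and W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. arXiv:1807.03678.
12. G. Kozma, Z. Lotker and G. Stupp. The minimal spanning tree and the upper box dimension. *Proceedings of the American Mathematical Society* 134 (2006), 1183–1187.
13. M. Flammini, R. Klasing, A. Navarra and S. Pérennes. Improved approximation results for the minimum energy broadcasting problem. *Algorithmica* 49 (2007).
14. D. F. Robinson and L. R. Foulds. Comparison of weighted labelled trees. In *Combinatorial Mathematics VI*, Springer (1979).
15. D. Burago, Y. Burago and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society (2001).
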